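# Minimax Thresholds for Sender Clustering in Multi-layer Directed Networks with Many Receiver Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

The known guarantee for spectral co-clustering of a sparse directed network with $n$ nodes and $L$ layers asks for a separation of order $\sqrt L$ between sender clusters, up to logarithms. We study how far any estimator can go below this level. The answer depends on two parameters of the receivers: their number of clusters $K_z$ and their rank $K'$.

For a fixed number of balanced sender clusters and all $2\le K'\le K_z\le n$, we give an explicit threshold $\tau_*(n,L,K_z,K')$. An exponential-time estimator is consistent when the separation is much larger than $\tau_*$. Below a constant multiple of $\tau_*$, no estimator does appreciably better than guessing. The lower bound needs the separation to be at most a small multiple of its largest possible value divided by $\log(nL)$. This logarithm is not needed when the rank is unconstrained or bounded, or when $L\min(K',L)\le n$.

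With bounded rank, $\sqrt L$ improves to $\sqrt{1+L/n}$. At the other end, $\sqrt L$ is information-theoretically necessary once there are $n/\log n$ receiver clusters of unconstrained rank. Under the logarithmic restriction, it is also necessary once unclustered receivers have rank $\min(L,\sqrt n)$.

*Keywords:* Multi-layer directed networks, Co-clustering, Minimax lower bound, Rank deficiency

## 1 Introduction

Each node of a directed network both sends and receives edges, and the two roles may define different partitions. The stochastic co-block model (ScBM) of Rohe et al. (2016) therefore has $K_y$ row (sender) clusters and $K_z$ column (receiver) clusters. Su et al. (2023) extended it to $L$ layers, with block matrices $B_1,\dots,B_L$ and density $\rho$. They allow the ranks of $\sum_lB_lB_l^T$ and $\sum_lB_l^TB_l$ to be smaller than the cluster numbers.

Their method, DSoG, clusters the leading eigenvectors of a debiased sum of Gram matrices, following Lei and Lin (2023). Its guarantee in the sparse regime requires $Ln\rho\gtrsim\sqrt L\log(L+n)$. When the row clusters are well separated, $Ln\rho$ is the order of the *separation*: the squared distance between two sending profiles, divided by $\rho$.

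The scale $\sqrt L$ has been examined in two extreme cases.

- **Two clusters.** Lei et al. (2024) study an undirected model with two known block matrices and $n^2\rho\to\infty$. They show that $Ln\rho\to\infty$ suffices statistically, and give low-degree evidence that efficient algorithms need $\sqrt L$. They ask for a statistical upper bound for general block matrices.
- **Unstructured receivers.** If the receivers have no structure across layers, stacking the layers gives an $n\times nL$ bipartite block model. There $\sqrt L$ is the statistical scale (Florescu and Perkins, 2016; Ndaoud et al., 2022).

The closest work on intermediate structure concerns Gaussian noise. Lyu and Xia (2022a,b) study mixtures of low-rank matrices. They give estimation rates, and sufficient conditions for clustering that grow at least linearly in the rank. Even et al. (2024) determine the threshold for Gaussian mixtures with many components. Even et al. (2025) give statistical sufficient conditions, up to logarithms, for row clustering with or without the help of well-separated column clusters.

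To our knowledge, two questions remain. First, how many receiver clusters does it take before the receivers' structure stops helping to cluster the senders? Second, how much is gained when the receivers' rank $K'$ is smaller than their cluster number?

Our first contribution is an estimator that uses both kinds of structure. Put
$$q=K_z,\qquad h=\log K_z,\qquad r=\min(K',L),$$
and define
$$\begin{aligned}
\Phi_1&=r+L\min\Big(1,\frac{r^2}{n}\Big),\\
\Phi_2&=h^2+\frac{hrq}{n}+\frac{hrL}{n}+\frac{Lq}{n}\min\Big(h,\frac{r^2}{n}\Big),\\
\tau_*^2&=\min(\Phi_1,\Phi_2).
\end{aligned}\tag{1}$$
For a fixed number of balanced row clusters, the estimator is consistent when the separation is much larger than $\tau_*$. It needs no eigenvalue, sparsity or column-separation condition. It takes exponential time, and it is given $\rho$, $K_y$, $K_z$ and $K'$.

Our second and main contribution is a lower bound that matches (1) up to a constant factor. It assumes no computational conjecture. The separation can never exceed $Ln\rho$, and the lower bound requires it to be at most $cLn\rho/\log(nL)$. The logarithm is unnecessary when $K'=K_z$, when $K'$ is bounded, or when $rL\le n$.

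Section 2 sets up the model. Section 3 gives the estimator and the two theorems. Section 4 works out examples, and Section 5 lists what remains open. All proofs are in the Appendix.

## 2 The multi-layer ScBM and its algebraic properties

*Notes and notation.* We write $[n]=\{1,\dots,n\}$. The norms $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the Euclidean or spectral, Frobenius and entrywise maximum norms. The trace inner product is $\langle\cdot,\cdot\rangle$, and $P_E$ is the orthogonal projection onto $E$. A *sign* vector or matrix has independent uniform $\pm1$ entries. Unless stated otherwise, constants $c,C$, including those hidden in $\lesssim$ and $\asymp$, depend only on $K_y$ and $c_0$ below.

### 2.1 Multi-layer ScBMs

Let $g\in[K_y]^n$ and $z\in[K_z]^n$ be the row and column labels, let $B_l\in[0,1]^{K_y\times K_z}$, and let $\rho\in(0,1]$. We observe independent variables
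$$A_{l,ij}\sim\mathrm{Bernoulli}(\rho B_{l,g_iz_j}),\qquad l\in[L],\ i\ne j,$$
and $A_{l,ii}=0$.

**Assumption 1.** The integer $K_y\ge2$ and the constant $c_0>1$ are fixed, and every row cluster has size in $[n/(c_0K_y),\,c_0n/K_y]$. Moreover $2\le K'\le K_z\le n$ and $\operatorname{rank}(\sum_lB_l^TB_l)\le K'$.

The numbers $K_z$, $K'$ and $L$ may grow with $n$. Column clusters may have any sizes and may be empty.

The *sending profile* of row cluster $k$ is the $L\times n$ matrix $\Theta_k$ with entries $\rho B_{l,kz_j}$. Let $\mathcal M(\tau)$ be the set of parameters $(g,z,\{B_l\})$ that satisfy Assumption 1 and
$$\min_{k\ne k'}\ \rho^{-1}\|\Theta_k-\Theta_{k'}\|_F^2\ \ge\ \tau .\tag{2}$$
The loss $\mathcal L(g,\hat g)$ is the fraction of misclassified nodes, minimized over permutations of the labels.

**Remark 1.** The left side of (2) is at most $Ln\rho$. It is of that order when $K_z$ is fixed, the column clusters are balanced, and $\lambda_{\min}(\sum_lB_lB_l^T)\gtrsim L$. This is the full-rank case of Su et al. (2023), in which their condition reads $\tau\gtrsim\sqrt L\log(L+n)$.

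### 2.2 Algebraic properties

Every contrast $\Theta_k-\Theta_{k'}$ has at most $q$ distinct columns. Its rows lie in the image of the row space of $\sum_lB_l^TB_l$ under a fixed linear map, so its rank is at most $r$. Such matrices are captured by a small family of subspaces.

**Lemma 1.** There are numbers $s\ge1$ and $D$ with
$$s^2+sD/n\le C\tau_*^2,\tag{3}$$
and a family $\mathcal E$ of at most $e^{ns}$ subspaces of $\mathbb R^{L\times n}$, each of dimension at most $D$, with the following property. For every $\Delta$ with rank at most $r$ and at most $q$ distinct columns, some $E\in\mathcal E$ satisfies $\|P_E\Delta\|_F^2\ge\frac34\|\Delta\|_F^2$.

The family is the best of four, which use the clusters, the rank, both, or neither. Using neither gives $s\asymp1$ and $D=Ln$, which is the scale $\sqrt L$ of DSoG.

## 3 Clustering by clipped projections and its optimality

### 3.1 The estimator

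For $G\subset[n]$ with $|G|\ge2$, let $M_G$ be the $L\times n$ matrix whose $(l,j)$ entry is the average of $A_{l,ij}$ over $i\in G\setminus\{j\}$. Let $\operatorname{clip}$ truncate each entry of a matrix to $[-1,1]$. For $f\in\mathbb R^{L\times n}$, compare two senders by
$$d_f(i,i')=\sum_{l}\sum_{j\notin\{i,i'\}}f_{lj}\,(A_{l,ij}-A_{l,i'j}).$$
Omitting columns $i$ and $i'$ makes the mean exactly zero when $g_i=g_{i'}$.

**Algorithm 1.** Take $\mathcal E$ and $s$ from Lemma 1.

1. Assign the nodes independently and uniformly to three groups $I_1,I_2,I_3$.
2. For $a=1,2,3$, let $\mathcal F_a$ consist of $0$ and all matrices
$$f=\operatorname{clip}(\lambda y),\qquad y=P_E(M_G-M_{G'})\ne0,\qquad \lambda=\frac{\sqrt{s/\rho}}{\|y\|_F},$$
where $E\in\mathcal E$ and $G,G'\subset I_a$ have at least two elements each.
3. Output a minimizer $\hat g$, over $x\in[K_y]^n$, of
$$J(x)=\sum_{a=1}^3\ \max_{f\in\mathcal F_a}\ \sum_{\substack{i\ne i',\ \ i,i'\notin I_a\\ x_i=x_{i'}}}|d_f(i,i')| .$$

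Selecting an estimate through a large family of tests goes back to Le Cam and Birgé (see Birgé, 2006). Truncation as a way to obtain exponential deviations is in the spirit of Catoni (2012).

### 3.2 Consistency and the lower bound

**Theorem 1.** Under Assumption 1, for all $n$, $L$, $\rho$ and $\tau>0$, Algorithm 1 satisfies
$$\sup_{\mathcal M(\tau)}\mathbb E\,\mathcal L(g,\hat g)\le C\Big(\sqrt{\tau_*/\tau}+\frac1n\Big).$$

**Theorem 2.** Let Assumption 1 hold. Put $\Lambda=1$ if $K'=K_z$ or $rL\le n$, and $\Lambda=\log(nL)$ otherwise. For every $\varepsilon\in(0,1)$ there are $c>0$ and $n_0$, depending only on $(\varepsilon,K_y,c_0)$, with the following property. If $n\ge n_0$,
$$\tau\le c\,\tau_*\qquad\text{and}\qquad \tau\le c\,Ln\rho/\Lambda ,\tag{4}$$
then
$$\inf_{\hat g}\ \sup_{\mathcal M(\tau)}\mathbb E\,\mathcal L(g,\hat g)\ \ge\ 1-\frac1{K_y}-\varepsilon .$$

**Remark 2.** Uniform guessing has expected loss at most $1-1/K_y$. So, within the second condition of (4), beating chance and consistent recovery have thresholds of the same order. Some condition of this kind is needed, since $\mathcal M(\tau)$ is empty for $\tau>Ln\rho$.

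### 3.3 Discussion

A separation of order $s+\sqrt{sD/n}$ pays for finding a subspace in $\mathcal E$ and for learning one useful direction in it. Theorem 2 says that the four families of Lemma 1 exhaust the possibilities. To prove it, one prior must defeat all four at once.

We use the second moment method with a conditioned prior, as developed for clustering and spiked models by Banks et al. (2018) and Perry et al. (2018). Two points are specific to this problem.

First, the second moment is typically unbounded below $\tau_*$, because the presence of structure may be detectable there. We only need a bound $e^{\varepsilon n}$, since guessing $n$ labels succeeds with exponentially small probability. This lets us condition on events of probability $e^{-Cn}$.

Second, the prior has three independent parts: layer factors, receiver centres and receiver labels. Each term of $\Phi_2$ arises from integrating them out in a different way. For two of the terms the centres must form a good code, in a sense related to soft covering (Wyner, 1975).

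## 4 Examples

We always have $\tau_*^2\le\Phi_1\le2L$. The following corollary shows when this is tight.

**Corollary 1.** Under Assumption 1, as $n\to\infty$:

| Receivers | Order of $\tau_*^2$ | $\tau_*\asymp\sqrt L$ if and only if |
|---|---|---|
| (a) $K'$ bounded, any $K_z$ | $1+L/n$ | $L$ is bounded |
| (b) $K'=K_z$ | $\min\{L,\ \log^2K_z+\frac{LK_z\log K_z}{n}\}$ | $K_z\log K_z\gtrsim n$ or $\log^2K_z\gtrsim L$ |
| (c) $K_z=n$ | $r+L\min(1,r^2/n)$ | $K'\gtrsim\min(L,\sqrt n)$ |

In case (a), Theorem 2 holds with $\Lambda=1$, and the constants depend also on the bound on $K'$.

**Example 1: fixed cluster numbers.** In the setting of Remark 1, case (a) gives consistency for arbitrary block matrices when
$$\rho\gg\frac1{nL}+\frac1{n^{3/2}L^{1/2}} .$$
This improves the condition of Su et al. (2023) by a factor $\sqrt{\min(L,n)}$, besides the logarithm. No further improvement is possible over $\mathcal M(cLn\rho)$ for small $c$. This is a directed version of the upper bound that Lei et al. (2024) ask for.

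**Example 2: many receiver clusters.** In case (b), the expression competing with $L$ is the squared threshold of Even et al. (2024) for clustering $n$ Gaussian points in $\mathbb R^L$ into $K_z$ groups. Here it governs the senders, although the receivers need not be separated. If each receiver cluster has about $\log n$ members, no estimator can beat $\sqrt L$.

**Example 3: low rank alone.** In case (c) with $rL\le n$, the threshold is $\sqrt r$. This is well below the $r$ parameters per node in a contrast. On the other hand, rank $\sqrt n$ is already useless, however many layers there are, provided $\tau\le cLn\rho/\log(nL)$.

**Example 4: both structures.** Let $L=n$, $K_z=n^{3/4}$ and $K'=n^{1/4}$, and suppose $\tau\le cLn\rho/\log(nL)$. The thresholds are as follows.

| Constraint imposed | neither | clusters only | rank only | both |
|---|---|---|---|---|
| $\tau_*$ | $n^{1/2}$ | $n^{3/8}\sqrt{\log n}$ | $n^{1/4}$ | $n^{1/8}\sqrt{\log n}$ |

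Treating the rank and the cluster number as separate parameters thus gains a power of $n$ over either one alone.

## 5 Conclusion

For a fixed number of balanced sender clusters, and subject to the second condition in (4), the $\sqrt L$ scale can be improved by a factor of order $\sqrt L/\tau_*$ and no more.

Several questions remain open.

- For intermediate ranks, our prior has nearly Gaussian entries, and keeping the probabilities in $[0,\rho]$ costs the logarithm in (4). We do not know whether $\tau_*$ is still the threshold when $\tau$ is within that logarithm of $Ln\rho$.
- Algorithm 1 is not efficient, and the results of Lei et al. (2024) suggest that efficient methods cannot beat $\sqrt L$ in general.
- We have not optimized the error rate above the threshold, or treated a growing number of sender clusters.

## Appendix

Appendix A constructs the priors. Appendix B contains the main proofs. Appendix C collects auxiliary lemmas, which do not depend on A or B.

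### A Technical proposition

In this part, $2\le q\le n$ and $1\le r\le\min(L,q)$ are arbitrary integers. Put $h=\log q$ and $m=n/q$, and let $\Phi_1$ be as in (1). Define
$$\begin{aligned}
T_1&=\min(h^2,\ r^2,\ \Phi_1), & T_2&=\min(hr/m,\ r^2/m^2,\ \Phi_1),\\
T_3&=(rL/n)\min(h,\ r,\ m), & T_4&=L\min\big(1,\ h/m,\ r^2/(nm)\big).
\end{aligned}$$
Let $T_1^\circ$ and $T_2^\circ$ be $T_1$ and $T_2$ with $\Phi_1$ replaced by $r$. Let $T_4^\circ=L\min(1,h/m)$.

**Proposition 1.** There are absolute constants $c_1,C_1,\kappa>0$ with the following property. Suppose $t\ge0$ and one of these conditions holds:

- (a) $t^2\le c_1\max(T_1,T_2,T_3,T_4)$ and $\Lambda=\log(nL)$;
- (b) $t^2\le c_1\max(T_1^\circ,T_2^\circ)$ and $\Lambda=1$;
- (c) $r=q$, $t^2\le c_1T_4^\circ$ and $\Lambda=1$.

Then there is a random matrix $H\in\mathbb R^{L\times n}$, with rank at most $r$ and at most $q$ distinct columns, such that
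$$\|H\|_F^2\ge n/2,\qquad \|H\|_{\max}^2\le\kappa\Lambda/L\quad\text{almost surely},\tag{5}$$
and, for an independent copy $H'$,
$$\mathbb E\exp(t\langle H,H'\rangle)\le e^{C_1n}.\tag{6}$$

*Proof.* We prove (a) first. We fix $\kappa$ large and then take $c_1$ small in terms of $\kappa$.

**First step: the prior.** Let $F$ and $V$ be independent sign matrices of sizes $L\times r$ and $q\times r$. Write $v_k$ for the rows of $V$. Independently, let $z$ be uniform on $[q]^n$, with membership matrix $Z\in\{0,1\}^{n\times q}$. Put
$$H=(Lr)^{-1/2}FV^TZ^T .$$
Let $\mathcal G$ be the event that (5) and the following conditions hold.

- (G1) $\|F\|_2^2\le\kappa L$ and $\|V\|_2^2\le\kappa q$.
- (G2) For all $\|y\|_2\le h/(4\sqrt r)$, we have $q^{-1}\sum_ke^{\langle v_k,y\rangle}\le\kappa\,\mathbb Ee^{\langle\xi,y\rangle}$, where $\xi$ is a sign vector.
- (G3) Every class of $z$ has size $\lfloor m\rfloor$ or $\lceil m\rceil$, and hence at most $2m$.

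For admissible class sizes $n_k$, the multinomial probability satisfies $n!/(q^n\prod_kn_k!)\ge(2e)^{-n}$, because $n_k!\le(2m)^{n_k}$. So (G3) has probability at least $(2e)^{-n}$.

Now fix $z$. Each $LH_{lj}^2$ has mean $1$ and second moment at most $3$, so the same holds for $\|H\|_F^2/n$. By the Paley–Zygmund inequality, $\|H\|_F^2\ge n/2$ with probability at least $1/12$.

For large $\kappa$, the remaining conditions fail with total probability at most $1/24$:

- The bound on $\|H\|_{\max}$ follows from Hoeffding's inequality and a union bound.
- (G1) follows from Lemma 2(ii) and Markov's inequality.
- For (G2), put $b=h/4$. Then $|\langle v_k,y\rangle|\le b$, and $e^x-1$ is $e^b$-Lipschitz on $[-b,b]$. Lemma 2(iii) gives
$$\mathbb E\sup_y\Big|\frac1q\sum_ke^{\langle v_k,y\rangle}-\mathbb Ee^{\langle\xi,y\rangle}\Big|\le 4e^b\frac b{\sqrt r}\sqrt{\frac rq}=hq^{-1/4}\le2 .$$
Since $\mathbb Ee^{\langle\xi,y\rangle}\ge1$, Markov's inequality applies.

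Hence $\mathbb P(\mathcal G)\ge(2e)^{-n}/24$. The prior is the law of $H$ given $\mathcal G$.

It now suffices to prove $\mathbb E[e^{tX}\mathbf 1_{\mathcal G\cap\mathcal G'}]\le e^{Cn}$ for two independent unconditioned copies, where $X=\langle H,H'\rangle$. We discard (5). Each remaining condition involves only one of $F,V,z,F',V',z'$. Whenever we integrate out one of these variables, we discard the conditions on it and keep the others.

Put $S=F^TF'/L$ and $N=Z^TZ'$. Then
$$X=\frac1r\sum_{j=1}^nv_{z_j}^TSv'_{z'_j}=\frac1r\langle V,NV'S^T\rangle=\frac1{Lr}\big\langle F,\ F'(V^TNV')^T\big\rangle .\tag{7}$$
On $\mathcal G\cap\mathcal G'$ we have $\|S\|_2\le\kappa$, $\|S\|_F^2\le\kappa^2r$ and $\|N\|_2\le2m$.

**Second step: the layer factors.** We claim that if $t^2\le c_1\Phi_1$, then
$$\mathbb E\Big[\exp\big(nt^2\|S\|_F^2/r^2\big)\,\mathbf 1\{\|F\|_2^2,\|F'\|_2^2\le\kappa L\}\Big]\le e^{Cn}.\tag{8}$$
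If $t^2\le2c_1r$, this follows from $\|S\|_F^2\le\kappa^2r$.

Otherwise $t^2\le2c_1L\min(1,r^2/n)$. Integrate out $F$ by Lemma 3(ii), with $T=F'^T$ and $\theta=nt^2/(rL)^2$. Here $\theta\|F'\|_2^2\le2c_1\kappa\le1/4$. The result is at most $\exp(2nt^2/L)\le e^{Cn}$.

**Third step: the four cases.**

*Case $t^2\le c_1T_1$.* Integrate out $z$ and $z'$ in the first form of (7). This gives the $n$th power of
$$q^{-2}\sum_{k,k'}\exp\big(t\,v_k^TSv'_{k'}/r\big).$$
For every $x\in\{\pm1\}^r$, the vectors $tSx/r$ and $tS^Tx/r$ have norm at most $\kappa t/\sqrt r\le h/(4\sqrt r)$. We may therefore apply (G2) first to $V$ and then to $V'$. The display is at most
$$\kappa^2\,\mathbb E\exp(t\,\xi^TS\xi'/r)\le\kappa^2\,\mathbb E\exp\Big(\frac{t^2}{2r^2}\|S\xi'\|_2^2\Big)\le\kappa^2\exp\big(t^2\|S\|_F^2/r^2\big).$$
These two steps use Lemma 3(i) and (ii), and $t^2\le c_1r^2$. Now apply (8).

*Case $t^2\le c_1T_2$.* Integrate out $V$ in the second form of (7). This gives at most
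$$\exp\Big(\frac{t^2}{2r^2}\|NV'S^T\|_F^2\Big).$$
The linear map $V'\mapsto NV'S^T$ has spectral norm at most $2\kappa m$ and Frobenius norm $\|N\|_F\|S\|_F$. Since $t^2m^2\le c_1r^2$, Lemma 3(ii) applies to the vectorization of $V'$. It gives $\exp(\gamma\|N\|_F^2)$, where
$$\gamma=t^2\|S\|_F^2/r^2\le\kappa^2t^2/r\le h/(4m).$$
Integrating out $z'$ by Lemma 4(i) gives $e^{n+n\gamma}$. Now apply (8).

*Case $t^2\le c_1T_3$.* Integrate out $F$ in the third form of (7), and use $\|F'\|_2^2\le\kappa L$. This gives at most
$$\exp\big(\theta\|V^TNV'\|_F^2\big),\qquad\theta=\frac{\kappa t^2}{2Lr^2}.\tag{9}$$
By (G1), this is at most $\exp(\beta\|NV'\|_F^2)$ with $\beta=\kappa q\theta$. The bound on $t$ gives
$$\beta m\le c_1\kappa^2\min(1,h/r),\qquad\beta r\le c_1\kappa^2 .$$
Integrating out $z'$ by Lemma 4(ii) gives $e^{Cn}$.

*Case $t^2\le c_1T_4$.* Start again from (9). We have
$$\theta\|NV'\|_2^2\le4\kappa\theta nm\le2c_1\kappa^2,\qquad 2\theta r\|N\|_2^2\le8\theta nm\le4c_1\kappa,$$
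where the second bound uses $r\le q$. So Lemma 3(ii) applies twice. Integrating out $V$ gives $\exp(2\theta r\|NV'\|_F^2)$, and integrating out $V'$ then gives $\exp(4\theta r^2\|N\|_F^2)$. Finally,
$$4\theta r^2=2\kappa t^2/L\le\min\big(1,h/(4m)\big),$$
and Lemma 4(i) gives $e^{2n}$. This proves (a).

**Fourth step: priors with entries of equal size.** For (b), replace $F$ by the deterministic matrix whose rows run cyclically through $\sqrt r\,e_1,\dots,\sqrt r\,e_r$. Then $\|F\|_2^2\le2L$ and every entry of $H$ is $\pm L^{-1/2}$, so (5) holds with $\Lambda=1$. The first two cases used the randomness of $F$ only in the second alternative of (8). That alternative is not needed when $t^2\le c_1r$.

For (c), keep $F$ random, take $V=\sqrt q\,I_q$, and omit (G2). Again every entry of $H$ is $\pm L^{-1/2}$, and now $X=\langle F,F'N^T\rangle/L$. Integrating out $F$ gives at most $\exp(\kappa t^2\|N\|_F^2/(2L))$. Lemma 4(i) finishes the proof. ∎

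### B Main proofs

#### Proof of Theorem 2

**First step: a prior at level $\tau_*$.** We show that there is a random $H$ satisfying (5) and (6) with $t\asymp\tau_*$. It has at most $K_z$ distinct columns and, if $K'<K_z$, rank at most $K'-1$.

If $K'<K_z$, replace $r$ throughout by $\min(K'-1,L)$. This is at least $r/2$, so $\tau_*$ changes by at most a factor $2$. Recall that $m=n/q$.

*The general case.* Put
$$T_3^*=(rL/n)\min(h,r,n/r).$$
We first show that $\tau_*^2\lesssim\max(T_1,T_2,T_3^*,T_4)$.

If $h>r$, then $T_1\ge r$ and $T_3^*=L\min(1,r^2/n)$. Hence $\Phi_1\le T_1+T_3^*$.

If $h\le r$, bound $\tau_*^2$ by the sum of $\min(\Phi_1,x)$ over the four terms $x$ of $\Phi_2$, and recall that $\Phi_1\le2L$.

- For $x=h^2$, the minimum equals $T_1$.
- For $x=hr/m$, it equals $T_2$ if $r/m\ge h$. Otherwise $x\le h^2$, and it is at most $T_1$.
- For $x=hrL/n$, it is at most $2\min(L,x)=2T_3^*$.
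- For $x=(L/m)\min(h,r^2/n)$, it is at most $2T_4$.

It remains to attain $T_3^*$. If $m\ge h$, then $T_3\ge T_3^*$. If $m<h$, use the smaller parameters $q_1=\lfloor n/h\rfloor<q$ and $r_1=\min(r,q_1)$. For large $n$,
$$h/2\le\log q_1\le h\le\min(q_1,\,n/q_1),\qquad q_1\ge n/(2h).$$
The value of $T_3$ at $(q_1,r_1)$ is therefore $(r_1L/n)\min(\log q_1,r_1)$. This is at least $T_3^*/2$ if $r_1=r$, and at least $L/4\ge T_3^*/4$ otherwise. So Proposition 1(a) supplies $H$.

*The case $rL\le n$.* Here $\Phi_1\le2r$ and $\Phi_2\lesssim h^2+hr/m$. As in the first two bullets above,
$$\tau_*^2\lesssim\min(r,h^2)+\min(r,hr/m)\lesssim\max(T_1^\circ,T_2^\circ).\tag{10}$$
So Proposition 1(b) applies.

*The case $K'=K_z$.* Here $r=\min(L,q)$, so $r(L+q)\le2Lq$ and
$$\tau_*^2\lesssim\min(L,h^2)+\min(L,hL/m).$$
If $r=L$, the second inequality in (10) applies. Otherwise $r=q\ge h^2$, and the two terms are at most $T_1^\circ$ and $T_4^\circ$. So Proposition 1(b) or (c) applies.

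**Second step: the networks.** Write $H=H_0Z^T$, where $H_0$ is $L\times K_z$ and its unused columns are zero. Set
$$B_{l,kk'}=\tfrac12\big(1+\delta u_k(H_0)_{lk'}\big),\qquad u_k=\frac k{K_y},\qquad\delta^2=\frac{8K_y^2\tau}{n\rho}.$$
By (4) and (5), $\delta\|H\|_{\max}\le1$ for small $c$, so the entries lie in $[0,1]$. The rows of all the $B_l$ lie in the span of the all-ones vector and the rows of $H_0$. Hence $\operatorname{rank}(\sum_lB_l^TB_l)\le K'$. Also,
$$\rho^{-1}\|\Theta_k-\Theta_{k'}\|_F^2\ge\frac{\rho\delta^2}{4K_y^2}\cdot\frac n2=\tau .$$
The parameter thus lies in $\mathcal M(\tau)$ whenever $g$ is balanced.

**Third step: change of measure.** Give the estimator self-loops as well, drawn by the same rule as the other edges. This can only help it. Let $\mathbb P_g$ be the law of the data for fixed $g$, averaged over $H$. Let $\mathbb Q$ make all $n^2L$ entries independent $\mathrm{Bernoulli}(\rho/2)$. Then
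$$\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P_g}{d\mathbb Q}\Big)^2=\mathbb E\prod_{l,i,j}\Big(1+\frac{\rho\delta^2u_{g_i}^2}{2-\rho}H_{lj}H'_{lj}\Big)\le\mathbb E\,e^{\omega\langle H,H'\rangle},$$
where the factors are nonnegative and
$$\omega=\frac{\rho\delta^2}{2-\rho}\sum_iu_{g_i}^2\le8K_y^2\tau .$$
For small $c$ we have $\omega\le t$ and $C_1\omega/t\le\varepsilon^2/4$. Jensen's inequality and (6) then bound the second moment by $e^{n\varepsilon^2/4}$, for every $g$.

Draw $g$ uniformly from $[K_y]^n$. If the data come from $\mathbb Q$, they are independent of $g$. By Hoeffding's inequality, the event $\{\mathcal L\le1-1/K_y-\varepsilon/2\}$ then has probability at most $K_y!\,e^{-n\varepsilon^2/2}$.

By Cauchy–Schwarz, the same event has probability at most $(K_y!\,e^{-n\varepsilon^2/4})^{1/2}$ when the data come from $\mathbb P_g$. Since $c_0>1$, the vector $g$ is balanced with probability tending to one. The theorem follows. ∎

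#### Proof of Lemma 1

Let $(p,\eta)$ be $(n,1)$ or $(q,h)$. In the first case put $\mathcal Z=\{I_n\}$. In the second, let $\mathcal Z$ be the set of column-normalized membership matrices of partitions of $[n]$ into exactly $q$ nonempty classes.

In both cases $|\mathcal Z|\le e^{n\eta}$. Refining the partition if necessary, we can write $\Delta=\Delta_0\tilde Z^T$ with $\tilde Z\in\mathcal Z$ and $\Delta_0\in\mathbb R^{L\times p}$ of rank at most $r$. The map $M\mapsto M\tilde Z^T$ is an isometry.

*Ignoring the rank.* The subspaces $\{M\tilde Z^T:M\in\mathbb R^{L\times p}\}$ give $s=2\eta$ and $D=Lp$. So $s^2+sD/n\lesssim\eta^2+\eta Lp/n$.

*Using the rank.* Suppose $L\le p$. Write $\Delta_0=UW$, where $U$ is $L\times r$ with orthonormal columns. By Lemma 2(i), $U$ is within spectral distance $1/2$ of some $\hat U$ in a fixed set of at most $5^{Lr}$ matrices. Then $\|\Delta_0-\hat UW\|_F\le\|\Delta\|_F/2$. So the subspace $\{\hat UM\tilde Z^T:M\in\mathbb R^{r\times p}\}$ captures three quarters of $\|\Delta\|_F^2$. If $L>p$, argue with $\Delta_0^T$ instead. This gives
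$$s=2\eta+\frac{2r\min(L,p)}n,\qquad D=r\max(L,p),$$
and therefore $s^2+sD/n\lesssim\eta^2+\eta r(L+p)/n+r^2Lp/n^2$.

The better of the two families has
$$s^2+\frac{sD}n\lesssim\eta^2+\frac{\eta r(L+p)}n+\frac{Lp}n\min\Big(\eta,\frac{r^2}n\Big).$$
The right side equals $\Phi_2$ for $(p,\eta)=(q,h)$. For $(p,\eta)=(n,1)$ it is at most $2\Phi_1$, because $rL/n\le L\min(1,r^2/n)$. ∎

#### Proof of Theorem 1

We may assume that $n$ is large and $\tau\ge\tau_*$. In particular $\tau\ge\log2$. Except with probability $Ce^{-cn}$, each $I_a$ contains at least $n/(4c_0K_y)$ nodes of each row cluster. Condition on such a split.

**First step: the noise.** Every $f\in\mathcal F_a$ satisfies $\|f\|_{\max}\le1$ and $\rho\|f\|_F^2\le s$. Also $|\mathcal F_a|\le1+4^ne^{ns}\le e^{3ns}$. The set $\mathcal F_a$ depends only on edges sent from $I_a$.

For distinct $i,i'\notin I_a$, define
$$w_f(i,i')=\sum_l\sum_{j\notin\{i,i'\}}f_{lj}(A_{l,ij}-\mathbb EA_{l,ij}),\qquad \mu_f(i,i')=\sum_l\sum_{j\notin\{i,i'\}}f_{lj}(\Theta_{g_i}-\Theta_{g_{i'}})_{lj}.$$
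Then $d_f(i,i')=\mu_f(i,i')+w_f(i,i')-w_f(i',i)$.

Condition on the edges sent from $I_a$. Since $e^x-1-x\le x^2$ on $[-1,1]$, we have $\mathbb Ee^{\pm w_f(i,i')}\le e^s$, and so $\mathbb Ee^{|w_f(i,i')|}\le e^{2s}$. For fixed $i'$, these variables are independent over $i$.

A union bound over $a$, $f$ and $i'$ shows that, except with probability $3e^{-n}$, all the sums $\sum_i|w_f(i,i')|$ are at most $7ns$. Call this event $\Omega$. On $\Omega$,
$$\sum_{i\ne i',\ i,i'\notin I_a}|d_f(i,i')-\mu_f(i,i')|\le14n^2s\qquad\text{for all }a\text{ and }f\in\mathcal F_a .$$
Since $\mu_f$ vanishes within true clusters, $J(\hat g)\le J(g)\le42n^2s$. Therefore, on $\Omega$,
$$\sum_{\substack{i\ne i',\ i,i'\notin I_a\\ \hat g_i=\hat g_{i'}}}|\mu_f(i,i')|\le56n^2s\qquad\text{for all }a\text{ and }f\in\mathcal F_a .\tag{11}$$

**Second step: the signal.** Fix $a$ and $k\ne k'$, and put $\Delta=\Theta_k-\Theta_{k'}$. Take $E$ from Lemma 1. Let $G$ and $G'$ be the intersections of clusters $k$ and $k'$ with $I_a$, and let $y,\lambda,f$ be as in Algorithm 1.

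We have $M_G-M_{G'}=\Delta+\Xi$, where $\Xi$ has independent centred entries of variance at most $C\rho/n$. Hence
$$\mathbb E\|y\|_F^2\le\|\Delta\|_F^2+C\rho D/n .\tag{12}$$

Consider pairs $i,i'\notin I_a$ with $g_i=k$ and $g_{i'}=k'$. Let $\Delta^{ii'}$ be $\Delta$ with columns $i$ and $i'$ set to zero. Call the pair *good* if
$$\langle\Delta^{ii'},y\rangle\ge\tfrac14\|\Delta\|_F^2 .$$
At most $64$ columns of $\Delta$ have norm above $\|\Delta\|_F/8$. If neither $i$ nor $i'$ is among them, then
$$\langle\Delta^{ii'},P_E\Delta\rangle\ge\tfrac12\|\Delta\|_F^2,\qquad \operatorname{Var}\langle\Delta^{ii'},P_E\Xi\rangle\le C\rho\|\Delta\|_F^2/n .$$
By Chebyshev's inequality, such a pair fails to be good with probability at most $C/(n\tau)$. So the expected number of pairs that are not good is at most $Cn$.

Clipping changes a number $x$ by at most $x^2/4$, and $\|\Delta\|_{\max}\le\rho$. Thus a good pair satisfies
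$$\mu_f(i,i')=\langle\Delta^{ii'},f\rangle\ge\lambda\langle\Delta^{ii'},y\rangle-\frac{\rho\lambda^2\|y\|_F^2}4\ge\frac{\lambda\|\Delta\|_F^2-s}4 .$$
Sum this over the good pairs with $\hat g_i=\hat g_{i'}$ and use (11). On $\Omega$, the number of these pairs is at most
$$\frac{Cn^2s}{\lambda\|\Delta\|_F^2}=\frac{Cn^2\sqrt{s\rho}\,\|y\|_F}{\|\Delta\|_F^2}.$$
By (12), (2) and (3), the expectation of this bound is at most
$$Cn^2\Big(\sqrt{s/\tau}+\sqrt{sD/n}\,/\tau\Big)\le Cn^2\sqrt{\tau_*/\tau}.$$

**Third step: counting errors.** Let $R$ be the number of ordered pairs with $g_i\ne g_{i'}$ and $\hat g_i=\hat g_{i'}$. Every pair avoids some $I_a$. Summing over $a$, $k$ and $k'$ gives
$$\mathbb E[R\,\mathbf 1_\Omega]\le Cn^2\big(\sqrt{\tau_*/\tau}+1/n\big).$$
For each $k$, some estimated class $\pi(k)$ contains at least $b=n/(c_0K_y^2)$ nodes of cluster $k$.

If $\pi$ is not injective, then $R\ge b^2$. If it is injective, every node misclassified under $\pi$ contributes at least $b$ pairs to $R$. In both cases $\mathcal L\le CR/n^2$. ∎

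#### Proof of Corollary 1

(a) For bounded $r$ we have $\Phi_1\asymp1+L/n\lesssim\Phi_2$. Since column clusters may be empty, the class contains the one with $K_z=K'=2$. Theorem 2 applies to that class with $\Lambda=1$, and its threshold has the same order.

(b) Here $Lq\le r(L+q)\le2Lq$, so $\Phi_2\asymp h^2+hLq/n$. If $r=L$ or $r^2\ge n$, then $\Phi_1\asymp L$. Otherwise $r=q$ and
$$2L\ge\Phi_1=q+Lq^2/n\ge h^2+hLq/n .$$
In both cases $\tau_*^2\asymp\min(L,\ h^2+hLq/n)$.

(c) For $q=n\ge3$ we have $\Phi_2\ge\Phi_1$.

The last column of the table follows from the middle one. ∎

### C Auxiliary lemmas

**Lemma 2** (standard results).

(i) The unit ball of a $d$-dimensional normed space has a $1/2$-net with at most $5^d$ points, by a volume comparison.

(ii) An $a\times b$ sign matrix has expected spectral norm at most $C(\sqrt a+\sqrt b)$ (Vershynin, 2018, Theorem 4.4.5).

(iii) Let $v_k$ be i.i.d. bounded random vectors, and let $y$ range over a bounded set. Let $\phi(0)=0$, and let $\phi$ be $\ell$-Lipschitz on an interval containing $0$ and all values $\langle v_k,y\rangle$. Then, with independent uniform signs $\epsilon_k$,
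$$\mathbb E\sup_y\Big|\sum_k\big(\phi(\langle v_k,y\rangle)-\mathbb E\phi(\langle v_k,y\rangle)\big)\Big|\le4\ell\,\mathbb E\sup_y\Big|\sum_k\epsilon_k\langle v_k,y\rangle\Big|$$
(Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12).

**Lemma 3.** (i) A sign vector $\xi$ satisfies $\mathbb Ee^{\langle\xi,y\rangle}\le e^{\|y\|_2^2/2}$.

(ii) Let $W$ be a sign matrix with $b$ columns, let $T$ be a fixed matrix, and let $0\le\theta\|T\|_2^2\le1/4$. Then
$$\mathbb E\exp(\theta\|TW\|_F^2)\le\exp(2\theta b\|T\|_F^2).$$

*Proof.* Part (i) is the inequality $\cosh x\le e^{x^2/2}$. For (ii), independence of the columns reduces the claim to $b=1$. Let $\zeta$ be a standard Gaussian vector, and let $\sigma_i$ be the singular values of $T$. By (i),
$$\mathbb Ee^{\theta\|T\xi\|_2^2}=\mathbb Ee^{\sqrt{2\theta}\langle\zeta,T\xi\rangle}\le\mathbb Ee^{\theta\|T^T\zeta\|_2^2}=\prod_i(1-2\theta\sigma_i^2)^{-1/2}.$$
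Now use $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$. ∎

**Lemma 4.** Let $z\in[q]^n$ be fixed, with classes of size at most $2m$. Let $z'$ be uniform on $[q]^n$, and let $N=Z^TZ'$.

(i) If $0\le\gamma\le h/(4m)$, then $\mathbb E\exp(\gamma\|N\|_F^2)\le e^{n(1+\gamma)}$.

(ii) If $V'\in\{\pm1\}^{q\times r}$ satisfies (G2) and $0\le\beta m\le\min(1/16,\ h/(32r))$, then
$$\mathbb E\exp(\beta\|NV'\|_F^2)\le(\kappa e^{2\beta r})^n .$$

*Proof.* (i) Reveal the labels $z'_j$ one at a time. Suppose $z_j=k$, and let $N_{kk'}$ denote the current counts. Revealing $z'_j$ increases $\|N\|_F^2$ by $2N_{kz'_j}+1$. The counts in row $k$ sum to at most $2m$, and $e^x-1$ is superadditive on $[0,\infty)$. Hence
$$\frac1q\sum_{k'}e^{2\gamma N_{kk'}}\le1+\frac{e^{4\gamma m}}q\le2 .$$
Each step therefore contributes a factor of at most $2e^\gamma$.

(ii) The rows of $NV'$ are independent. Each is a sum of at most $2m$ independent uniformly chosen rows of $V'$, and there are $n$ summands in all.

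Let $x$ be a partial sum, let $v$ be the next summand, and let $0\le\beta'\le2\beta$. Then
$$\|2\beta'x\|_2\le8\beta m\sqrt r\le h/(4\sqrt r).$$
By (G2) and Lemma 3(i),
$$\mathbb E_v\exp(\beta'\|x+v\|_2^2)\le\kappa e^{\beta'r}\exp\big((\beta'+2\beta'^2)\|x\|_2^2\big).$$
Start from $\beta'=\beta$ and remove the summands from last to first. Each step raises $\beta'$ by at most $8\beta^2$, so $\beta'\le\beta+16m\beta^2\le2\beta$ throughout. Each summand contributes a factor of at most $\kappa e^{2\beta r}$. ∎

## References

Banks, J., C. Moore, R. Vershynin, N. Verzelen, and J. Xu (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Transactions on Information Theory* 64.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 42.

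Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 48.

Even, B., C. Giraud, and N. Verzelen (2024). Computation-information gap in high-dimensional clustering. *Conference on Learning Theory*.

Even, B., C. Giraud, and N. Verzelen (2025). Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. arXiv:2506.13647.

Florescu, L. and W. Perkins (2016). Spectral thresholds in the bipartite stochastic block model. *Conference on Learning Theory*.

Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.

Lei, J. and K. Z. Lin (2023). Bias-adjusted spectral clustering in multi-layer stochastic block models. *Journal of the American Statistical Association* 118.

Lei, J., A. R. Zhang, and Z. Zhu (2024). Computational and statistical thresholds in multi-layer stochastic block models. *The Annals of Statistics* 52. arXiv:2311.07773.

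Lyu, Z. and D. Xia (2022a). Optimal estimation and computational limit of low-rank Gaussian mixtures. arXiv:2201.09040.

Lyu, Z. and D. Xia (2022b). Optimal clustering by Lloyd's algorithm for low-rank mixture model. arXiv:2207.04600.

Ndaoud, M., S. Sigalla, and A. B. Tsybakov (2022). Improved clustering algorithms for the bipartite stochastic block model. *IEEE Transactions on Information Theory* 68.

Perry, A., A. S. Wein, A. S. Bandeira, and A. Moitra (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *The Annals of Statistics* 46.

Rohe, K., T. Qin, and B. Yu (2016). Co-clustering directed graphs to discover asymmetries and directional communities. *Proceedings of the National Academy of Sciences* 113.

Su, W., X. Guo, X. Chang, and Y. Yang (2023). Spectral co-clustering in multi-layer directed networks. arXiv:2307.10572.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

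Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Transactions on Information Theory* 21.
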